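# Stochastic programs with side information based on distances: Lower bounds in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of trimming-based distributionally robust optimization deteriorate with the number $d$ of features, and Esteban-Pérez and Morales ask whether stronger assumptions on the data could prevent this. With the usual transport norms, their method sees the features only through their distances to the context. We bound what any method with this property can achieve when the norm is fixed in advance.

Our main model is linear and Gaussian, with a scalar response, bounded signal, covariance spectrum in $[1,\kappa]$, and a context within Mahalanobis distance $\sqrt d$ of the mean. We fix an accuracy and a Lipschitz program in which side information matters at that accuracy. Least squares then needs $O(d)$ samples. For Euclidean distances and fixed $\kappa>1$, the minimax sample size of distance-based methods is

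$$\exp\Big((1+o(1))\frac{(\log d)^2}{2\gamma}\Big),\qquad \gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

whereas it is $O(d)$ for $\kappa=1$. For $\ell_1$ distances it is superpolynomial even when $\kappa=1$. Trimming itself can do much worse: on a two-asset instance with Euclidean distances and $\kappa=1$, no tuning succeeds with fewer than $(d/C)^{d/4}$ samples.

## 1. Introduction

A decision maker who observes a context before acting wants to minimize expected cost conditional on that context. Many data-driven methods begin by measuring how far each past observation lies from it. This is true of nearest-neighbor and radial-kernel weights (Bertsimas and Kallus 2020), of their robust versions (Bertsimas et al. 2023), and of the Distributionally Robust Optimization (DRO) framework of Esteban-Pérez and Morales (2022). The last combines probability trimmings with partial mass transportation. Related transport models appear in Nguyen et al. (2021) and Xie and Li (2025).

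The finite sample guarantee of Esteban-Pérez and Morales suffers from the curse of dimensionality. In their Section 3.3, they recall that Gao (2023) removed this curse from unconditional Wasserstein DRO, and suggest that stronger assumptions on the data-generating model might remove the dependence on the feature dimension. Classical minimax bounds (Stone 1980, Dombry et al. 2023) do not settle the question, since they rely on nonparametric classes. Under a linear model, regression-based DRO avoids that dependence (Kannan et al. 2024). The issue is whether a method built on distances can profit from such a model.

The closest lower bound we know is due to Cattaneo et al. (2025). They show that distance-based estimators of a smooth bivariate regression function cannot beat the rate $N^{-1/4}$, up to logarithms, uniformly along an irregular boundary. In the positive direction, Okuno and Shimodaira (2020) and Cao et al. (2021) extrapolate to distance zero and attain Hölder rates in fixed dimension. None of these works gives a lower bound for a parametric model.

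A different line of research uses Chebyshev approximation and moment matching to estimate regression functionals when the covariance is unknown and $N$ is at most of order $d$ (Kong and Valiant 2018, Chen et al. 2024, Lu 2026). We borrow the approximation idea. The obstruction here is different, because it persists when the covariance is known and $N$ exceeds every power of $d$.

Our contributions are the following.

1. *Sharp sample complexity.* For Euclidean distances and the linear Gaussian model, we determine the logarithm of the minimax sample size, including its leading constant (Theorem 2). The lower bound covers every use of the distances and holds even if the feature distribution is known.
2. *Random contexts.* In the same model, we find the exact limiting minimax newsvendor cost, averaged over contexts, when $d^k\ll N\ll d^{k+1}$ (Theorem 3).
3. *Other norms.* For $\ell_1$ distances, which Esteban-Pérez and Morales use in their experiments, independent Gaussian features already force superpolynomial sample sizes (Theorem 4). For any norm and an unknown feature density, a conditional model with one unknown scalar forces regret of order $N^{-3/(d+6)}$ (Proposition 1).
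4. *Optimal tuning.* We give an instance on which trimming fails for all parameter values at once, although another distance-based method needs only $O(d)$ samples (Proposition 2).

Section 2 sets up the problem. Section 3 treats general distance-based methods, Section 4 returns to trimmings, and Section 5 concludes. The longer proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm chosen on the features, and TV for total variation distance. The Chebyshev polynomial of degree $k$ is $T_k$. The variable $\eta$ is always standard normal. We refer to Esteban-Pérez and Morales (2022) as EPM and use the numbering of their extended version.

## 2. Distance-based methods with side information

### 2.1. Preliminaries and motivation

We observe i.i.d. pairs $(z_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le N$. Given a context $z^*$, the target is

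$$J^*=\inf_{x\in X}\mathbb E[f(x,y)\mid z=z^*].$$

Let $\mathcal R_{1-\alpha}$ be the set of reweightings of the sample with weights $b_i\le 1/(N\alpha)$, and let $\Xi_y$ be the support of $y$. EPM solve

$$(\mathrm P)\qquad \inf_{x\in X}\ \sup\big\{\mathbb E_Q f(x,y):\ Q(\{z^*\}\times\Xi_y)=1,\ \mathcal W_p^p(\mathcal R_{1-\alpha},Q)\le\rho\big\}.$$

We assume that the transport norm has the form $\Psi(\|z\|,|y|)$, as every $\ell_q$ norm does. The norm, including any rescaling of the features, is fixed before the sample is drawn.

**Definition 1 (Radial method).** The *radial sample* is $\{(\|z_i-z^*\|,y_i)\}_{i\le N}$. A method is *radial* if its output is a possibly randomized function of the radial sample.

**Lemma 1.** *The ambiguity set in* (P) *is a function of $p,\alpha,\rho$ and the radial sample.*

*Proof.* Disintegrate a transport plan over the data points. The admissible laws of $y$ are the mixtures $\sum_i b_iQ^i$, with $b$ a vector of trimming weights, such that

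$$\sum_i b_i\int\Psi(\|z_i-z^*\|,|y-y_i|)^p\,Q^i(dy)\le\rho .\qquad\square$$

The tuning procedure in Section 4 of EPM resamples the data and validates on nearest neighbors of $z^*$. The tuned method is therefore radial too, as are the three nearest-neighbor benchmarks in that section.

### 2.2. The linear Gaussian model

For $\kappa\ge1$ and $R>0$, let $\mathcal G(\kappa,R)$ be the class of models

$$z-z^*\sim\mathcal N(\mu,\Sigma),\qquad y=a+\theta^\top(z-z^*)+\eta, \tag{1}$$

where $\eta$ is independent of $z$, $a\in\mathbb R$, and

$$I\preceq\Sigma\preceq\kappa I,\qquad \theta^\top\Sigma\theta\le1,\qquad \mu^\top\Sigma^{-1}\mu\le R^2 .$$

A context drawn from the feature distribution has Mahalanobis distance close to $\sqrt d$, so $R=\sqrt d$ is the natural scale. These models are special cases of Example 1 of EPM and satisfy their light-tail assumption for $p<2$.

The conditional law at $z^*$ is $\mathcal N(a,1)$. Put $g(x,a)=\mathbb Ef(x,a+\eta)$, and fix $\varepsilon>0$ and $\beta\in(0,1/2)$.

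**Assumption 1 (Side information matters).** The loss $f$ is $L$-Lipschitz in $y$ and $\inf_x g(x,a)$ is finite. There are $a_-<a_+$ such that no decision is $\varepsilon$-optimal for both $g(\cdot,a_-)$ and $g(\cdot,a_+)$.

For every $\varepsilon$, this holds for the newsvendor loss $c_o(x-y)^++c_u(y-x)^+$ with $X=\mathbb R$ and $c_o,c_u>0$. It also holds for the two-asset loss $f(x,y)=xy$ with $X=[0,1]$.

**Definition 2 (Sample complexity).** A method returning a decision $\hat x$ and a certificate $\hat J$ is *accurate* on a class if, in every model of the class,

$$\mathbb P\big[g(\hat x,a)\le\hat J\le J^*+\varepsilon\big]\ge1-\beta .$$

We denote by $N_{\rm rad}(d,\kappa)$ the least $N$ for which some radial method is accurate on $\mathcal G(\kappa,\sqrt d)$.

The first inequality is the finite sample guarantee of EPM, and the second limits its conservatism. Our lower bounds use only the consequence that $\hat x$ is $\varepsilon$-optimal.

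**Lemma 2.** *Suppose that Assumption 1 holds.*

*(i) If a radial method is accurate on two models with $a=a_\pm$, the laws of their radial samples are at TV distance at least $1-2\beta$.*

*(ii) An estimator with $\mathbb P[|\hat a-a|\le\varepsilon/(6L)]\ge1-\beta$ on a class yields an accurate method that uses only $\hat a$.*

*Proof.* Part (i) is the usual two-point argument (Tsybakov 2009). The events that $\hat x$ is $\varepsilon$-optimal at $a_+$ and at $a_-$ are disjoint, and each has probability at least $1-\beta$ in its own model.

For (ii), let $r=\varepsilon/(3L)$ and round $\hat a$ to the nearest $\tilde a\in r\mathbb Z$. Take an $Lr$-optimal $\hat x$ for $g(\cdot,\tilde a)$ and set $\hat J=g(\hat x,\tilde a)+Lr$. On the stated event $|\tilde a-a|\le r$, so $g(\hat x,a)\le\hat J\le J^*+3Lr$. $\square$

With full access to the features and $N>d+2$, the least squares estimator of $a$ is unbiased. By the formula for the mean of an inverse Wishart matrix, its variance is at most $1/N+(R^2+d/N)/(N-d-2)$. Hence $O(d)$ samples suffice on $\mathcal G(\kappa,\sqrt d)$ for every $\kappa$.

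## 3. Lower bounds and matching guarantees

### 3.1. The case of the Euclidean distance

Let $D=|z-z^*|^2$. Completing the square in (1) gives, for $\operatorname{Re}u<1/(2\kappa)$ and $M_u=(I-2u\Sigma)^{-1}$,

$$\log\mathbb E e^{uD+vy}=-\tfrac12\log\det(I-2u\Sigma)+u\,\mu^\top M_u\mu+v\,(a+\theta^\top M_u\mu)+\tfrac{v^2}{2}(1+\theta^\top\Sigma M_u\theta). \tag{2}$$

Thus $\mathbb Ey=a+\theta^\top\mu$, while the higher joint cumulants reveal $\theta^\top\Sigma^m\mu$ for $m\ge1$. To recover $a$, a radial method must extrapolate to $m=0$. The next lemma exhibits a direction in which this is hard.

Split $\mathbb R^d$ into blocks of dimensions $d_0,\dots,d_k\ge3$. Let $\Sigma=s_jI$ on block $j$, where $s_0<\dots<s_k$ lie in $[1,\kappa]$. Fix the block components $\mu_j\neq0$ and the lengths $|\theta_j|$.

By (2), the law of $(D,y)$ then depends only on $a$ and the numbers $c_j=\theta_j^\top\mu_j$. We denote it by $P_{a,c}$, and call $c$ *admissible* if $|c_j|\le|\theta_j||\mu_j|$ for all $j$. Define the Lagrange weights at zero,

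$$\ell_j=\prod_{l\ne j}\frac{s_l}{s_l-s_j}.$$

They satisfy $\sum_j\ell_jq(s_j)=q(0)$ for every polynomial $q$ of degree at most $k$. In particular, $\sum_j\ell_j=1$.

**Lemma 3 (A hidden direction).** *If $c$ and $c-t\ell$ are admissible, then*

$$\mathrm{TV}\big(P_{a,c}^N,\,P_{a+t,\,c-t\ell}^N\big)\le\frac{|t|}{2}\Big(N\prod_{j=0}^k\frac{2}{d_j-2}\Big)^{1/2}.$$

*Proof.* For imaginary $u,v$, let $\Phi_\tau(u,v)$ be the characteristic function of $P_{a+\tau,c-\tau\ell}$. The parameter is admissible for $\tau$ between $0$ and $t$. By (2),

$$\partial_\tau\Phi_\tau=v\Big(1-\sum_j\frac{\ell_j}{1-2us_j}\Big)\Phi_\tau=v\prod_j\Big(1-\frac1{1-2us_j}\Big)\Phi_\tau . \tag{3}$$

The second equality holds because the two rational functions of $u$ have the same simple poles, residues and limit at infinity.

In each block, choose coordinates so that $\mu_j$ lies on the first axis. Realize the path with $\theta_j$ moving continuously in the plane of the first two axes. The squares of the other coordinates of $z-z^*$ sum to $s_jW_j$, where $W_j\sim\chi^2_{n_j}$ and $n_j=d_j-2$. The $W_j$, the noise $\eta$ and the first two coordinates of the blocks are independent. Moreover,

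$$\mathbb E[\eta e^{v\eta}]=v\,\mathbb Ee^{v\eta},\qquad \mathbb E\Big[\Big(1-\frac{W_j}{n_j}\Big)e^{us_jW_j}\Big]=\Big(1-\frac1{1-2us_j}\Big)\mathbb Ee^{us_jW_j}.$$

Therefore (3) reads $\partial_\tau\Phi_\tau=\mathbb E_\tau[Se^{uD+vy}]$, where

$$S=\eta\prod_j\Big(1-\frac{W_j}{n_j}\Big),\qquad \mathbb ES=0,\qquad \mathbb ES^2=\prod_j\frac2{n_j}.$$

By the product rule, the same identity holds for $N$ observations with $\bar S=S_1+\dots+S_N$ in place of $S$. Integrating in $\tau$ and using uniqueness of Fourier transforms, every event $A$ of the radial sample satisfies

$$P^N_{a+t,c-t\ell}(A)-P^N_{a,c}(A)=\int_0^t\mathbb E_\tau[\bar S\,\mathbb I_A]\,d\tau .$$

Since $\bar S$ is centered, the integrand is at most $\frac12\mathbb E|\bar S|\le\frac12(N\,\mathbb ES^2)^{1/2}$ in absolute value. $\square$

For $\kappa>1$, set

$$\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \Lambda_k=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh(k\gamma),\qquad q_k(s)=\frac1{\Lambda_k}T_k\Big(\frac{\kappa+1-2s}{\kappa-1}\Big).$$

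Then $q_k(0)=1$, and $|q_k|\le1/\Lambda_k$ on $[1,\kappa]$.

**Theorem 1 (Finite sample bounds).** *Let the distance be Euclidean, $\kappa>1$ and $k\ge1$.*

*(i) Let $d\ge6(k+1)$, $0<\delta\le R/\Lambda_k$ and $a_0\in\mathbb R$. There are two models in $\mathcal G(\kappa,R)$, with the same feature law and with $a=a_0\pm\delta$, whose radial samples satisfy*

$$\mathrm{TV}\le\delta\sqrt N\Big(\frac{4(k+1)}d\Big)^{(k+1)/2}.$$

*(ii) For $N\ge k+1$, there is a radial estimator $\hat a$, depending only on $\kappa$ and $k$, such that throughout $\mathcal G(\kappa,R)$,*

$$\mathbb E\hat a-a=\theta^\top q_k(\Sigma)\mu,\qquad|\mathbb E\hat a-a|\le\frac R{\Lambda_k},$$

$$\operatorname{Var}\hat a\le\frac{60(k+1)^2}{N}\big[32\kappa^2(k+1)^2(d+2R^2)\big]^k .$$

*For $\kappa=1$, there is an unbiased radial estimator satisfying this variance bound with $k=1$.*

*Proof of (i).* Take blocks with $d_j\ge\lfloor d/(k+1)\rfloor$, so that $d_j-2\ge d/(2(k+1))$. Use the Chebyshev extreme points

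$$s_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}k,\qquad j=0,\dots,k .$$

Here $q_k(s_j)=(-1)^j/\Lambda_k$ and $\ell_j$ has sign $(-1)^j$. The identity $\sum_j\ell_jq_k(s_j)=1$ thus gives $\sum_j|\ell_j|=\Lambda_k$. Put

$$w_j=|\ell_j|/\Lambda_k,\qquad|\theta_j|^2=w_j/s_j,\qquad|\mu_j|^2=R^2w_js_j. \tag{4}$$

Then $\theta^\top\Sigma\theta=1$, $\mu^\top\Sigma^{-1}\mu=R^2$ and $|\theta_j||\mu_j|=Rw_j\ge\delta|\ell_j|$. Both parameters $(a,c)=(a_0\pm\delta,\mp\delta\ell)$ are therefore admissible. Apply Lemma 3 with $t=2\delta$. $\square$

Part (ii) is proved in Appendix A.1. Together, the two parts give our main result.

**Theorem 2 (Sharp sample complexity).** *Let the distance be Euclidean, and fix $\varepsilon$, $\beta$ and a program satisfying Assumption 1. For every fixed $\kappa>1$,*

$$\log N_{\rm rad}(d,\kappa)=\frac{(\log d)^2}{2\gamma}+O(\log d\,\log\log d).$$

*In contrast, $N_{\rm rad}(d,1)=O(d)$.*

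*Proof.* Let $\delta=(a_+-a_-)/2$, and take the largest $k$ with $\Lambda_k\le\sqrt d/\delta$. Then $k=\log d/(2\gamma)+O(1)$. Lemma 2(i) and Theorem 1(i) give, for large $d$,

$$N_{\rm rad}\ge\frac{(1-2\beta)^2}{\delta^2}\Big(\frac d{4(k+1)}\Big)^{k+1}.$$

For the upper bound, take the least $k\ge1$ with $\sqrt d/\Lambda_k\le\varepsilon/(12L)$. Again $k=\log d/(2\gamma)+O(1)$. Theorem 1(ii), Chebyshev's inequality and Lemma 2(ii) give

$$N_{\rm rad}=O\big((k+1)^2[96\kappa^2(k+1)^2d]^k\big).$$

Taking logarithms proves the first claim. The unbiased estimator proves the second. $\square$

**Remark 1 (Typical contexts).** The lower bound does not need a special context. Fix $\Sigma$ as in the proof of Theorem 1(i), and draw $z^*$ from the feature law. Since $\mathbb P[\chi_n^2\le n/2]\le e^{-n/16}$, with probability at least $1-(k+1)e^{-d/(32(k+1))}$ we have $|\mu_j|^2\ge s_jd_j/2$ for all $j$.

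For such a context, the lengths $|\theta_j|$ in (4) satisfy $|\theta_j||\mu_j|\ge w_j\sqrt{d/(4(k+1))}$. The construction therefore works with $\sqrt{d/(4(k+1))}$ in place of $R$, which changes $k$ by $O(\log\log d)$. For one feature law and all but a vanishing fraction of contexts, the lower bound of Theorem 2 thus holds against the worst slope for that context.

**Remark 2 (Standardized features).** Every covariance matrix is orthogonally similar to one with constant diagonal, and rotations preserve Euclidean distances. The hard models can therefore be given features of equal variance, so standardizing by the population variances does not help.

### 3.2. The case of a random context

We now fix the model first and average the cost over contexts. Let

$$z\sim\mathcal N(\bar z,\Sigma),\qquad y=\bar y+\theta^\top(z-\bar z)+\eta,$$

with $I\preceq\Sigma\preceq\kappa I$ and $\theta^\top\Sigma\theta\le1$. Let $(z^*,y^*)$ be a fresh observation. For the newsvendor loss, the optimal cost under complete information is $J_0=\min_x\mathbb Ef(x,\eta)$.

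**Theorem 3 (Exact average cost).** *Let the distance be Euclidean and $f$ the newsvendor loss. Fix $\kappa>1$ and $k\ge1$. If $d\to\infty$, $N/d^k\to\infty$ and $N/d^{k+1}\to0$, then*

$$\inf_{\hat x\ {\rm radial}}\ \sup_{\bar z,\bar y,\Sigma,\theta}\ \mathbb Ef(\hat x,y^*)\longrightarrow J_0\sqrt{1+\Lambda_k^{-2}} .$$

*The limit is unchanged if the method is also given $z^*$ and the feature law.*

The proof is in Appendix A.2. Averaging over contexts restores polynomial sample sizes, but the degree grows as the tolerance shrinks.

**Example 1.** For $\kappa=4$, we have $\Lambda_k=(3^k+3^{-k})/2$. The best radial method exceeds $J_0$ by about $16.6\%$ when $d\ll N\ll d^2$, and by about $2.4\%$ when $d^2\ll N\ll d^3$. The excess cost of least squares vanishes in both ranges.

### 3.3. The case of the $\ell_1$ distance

The favorable behavior at $\kappa=1$ does not extend to the norm used in the experiments of EPM.

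**Theorem 4 (Independent features).** *Let the distance be $\ell_1$, and fix $\varepsilon$, $\beta$ and a program satisfying Assumption 1. Then $N_{\rm rad}(d,1)/d^A\to\infty$ for every fixed $A$, even if the feature law is known.*

The proof is in Appendix A.3. We do not have a matching upper bound for this norm.

### 3.4. The case of an arbitrary norm

If the feature density is unknown, the dimension also enters the rate in $N$. Fix any norm, with unit ball $B$, and let $z^*=0$. Fix a known vector $\theta$ of dual norm one. Consider the models in which:

- $z$ has density $\pi$ with respect to the uniform law on $B$, where $|\pi(z)-1|\le\|z\|^2/2$;
- given $z$, the variable $y\in[-1,1]$ has density $\frac12\big(1+\frac12(a+\theta^\top z)y\big)$, where $|a|\le1/2$.

These models satisfy Assumptions 1–3 of EPM with uniform constants, taking $\ell_1(y)=\theta y/(2+ay)$ in their Assumption 2. The conditional law has the single unknown $a$. With full access to the features, averaging $6y_i-\theta^\top z_i$ estimates $a$ at rate $N^{-1/2}$ in every dimension.

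**Proposition 1 (Rate under an unknown feature density).** *Let $m=\mathbb E[|\theta^\top z|/\|z\|]>0$ under the uniform law on $B$. For the two-asset loss and every $N$, each radial method has regret at least $\frac m{24}N^{-3/(d+6)}$ with probability at least $3/8$ in one of these models.*

*Proof.* Let $h=N^{-1/(d+6)}$ and $\delta=mh^3/2$. Take $a=\pm\delta$ and

$$\pi_\pm(z)=1\mp\frac{h^3}{2\|z\|}\operatorname{sgn}(\theta^\top z)\,\mathbb I_{\{\|z\|\ge h\}} .$$

These densities are admissible. Under the uniform law, $z/\|z\|$ is symmetric and independent of $\|z\|$. Hence $\|z\|$ has the same law in both models, and

$$\mathbb E_\pm[a+\theta^\top z\mid\|z\|=t]=\pm\delta\,\mathbb I_{\{t<h\}} .$$

The radial laws therefore differ only on $\{\|z\|<h\}$. Their $\chi^2$-divergence is at most $\frac49\delta^2h^d\le h^{d+6}/9$. By Pinsker's inequality, the radial samples have $\mathrm{TV}\le1/4$.

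The conditional means at $z^*$ are $\pm\delta/6$, so the two regrets are $\hat x\delta/6$ and $(1-\hat x)\delta/6$. At least one of $\mathbb P_+[\hat x\ge1/2]$ and $\mathbb P_-[\hat x<1/2]$ is at least $3/8$. $\square$

## 4. Trimmings under optimal tuning

The parameters of (P) could be chosen using more than the radial sample. The following instance rules out every such choice. It rests on the familiar high-dimensional bias of nearest neighbors (Hastie et al. 2009, Section 2.5), from which (P) cannot escape because its ambiguity set always contains the nearest-neighbor distribution.

**Proposition 2 (Failure for all parameters).** *Use Euclidean distances and the two-asset loss. In model* (1)*, take $\Sigma=I$, $\mu=\sqrt d\,e_1$, $\theta=e_1$ and $a=-1$. There is $C=C(\beta)$ such that, if $N\le\beta(d/C)^{d/4}$, the following holds with probability at least $1-2\beta$. For all $p\ge1$, all $\alpha\in[0,1]$ and all feasible budgets $\rho$, the unique solution of* (P) *is $\hat x=0$, whose regret is $1$.*

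The proof is in Appendix A.4. This model belongs to $\mathcal G(1,\sqrt d)$, on which the radial estimator of Theorem 1(ii) needs only $O(d)$ samples.

## 5. Conclusions

Stronger assumptions on the data, even linearity and Gaussianity, do not give trimming-based DRO a polynomial sample size at a prescribed context. Part of the loss comes from the form of problem (P), as Proposition 2 shows. Another part is shared by every method that reduces the features to distances, and Theorem 2 quantifies it for the Euclidean norm.

Our bounds do not cover methods that learn the metric from the sample or fit a regression on the full features. The sharp sample complexity for the $\ell_1$ norm remains open.

## Appendix A. Proofs of theoretical results

### A.1. Proof of Theorem 1(ii)

By (2), for $m\ge1$ the joint cumulant of $y$ and $m$ copies of $D$ is $2^mm!\,\theta^\top\Sigma^m\mu$. We estimate it by the roots-of-unity device of Good (1975). Given independent observations $(D_l,y_l)$, $l=0,\dots,k$, put $H_0=y_0$. For $1\le m\le k$, let $\omega=e^{2\pi i/(m+1)}$ and

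$$A_m=\sum_{l=0}^m\omega^ly_l,\qquad B_m=\sum_{l=0}^m\omega^lD_l,\qquad H_m=\frac{\operatorname{Re}(A_mB_m^m)}{2^m(m+1)!}.$$

A joint cumulant of $(A_m,B_m)$ of order $j$ equals the corresponding cumulant of $(y,D)$ times $\sum_l\omega^{lj}$. This factor is zero for $1\le j\le m$ and equals $m+1$ for $j=m+1$. The moment–cumulant formula gives $\mathbb EH_m=\theta^\top\Sigma^m\mu$.

Write $q_k(s)=\sum_mq_{k,m}s^m$. Define $\hat a$ as the average of $\sum_mq_{k,m}H_m$ over $\lfloor N/(k+1)\rfloor$ disjoint groups of observations. Since $q_{k,0}=1$, we obtain $\mathbb E\hat a=a+\theta^\top q_k(\Sigma)\mu$. The bias is at most

$$|\Sigma^{1/2}\theta|\;\max_{[1,\kappa]}|q_k|\;|\Sigma^{-1/2}\mu|\le R/\Lambda_k .$$

For the variance, note that $\operatorname{Var}y\le2$ and

$$\operatorname{Var}D=2\operatorname{tr}\Sigma^2+4\mu^\top\Sigma\mu\le V:=2\kappa^2(d+2R^2).$$

A polynomial $F$ of degree at most $j$ in Gaussian variables satisfies $\|F\|_{L^r}\le(r-1)^{j/2}\|F\|_{L^2}$ for $r\ge2$ (Janson 1997, Theorem 5.10). Because $\sum_l\omega^l=0$, we may center $y_l$ and $D_l$. Taking $r=2m+2$, Minkowski's inequality gives

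$$\|A_m\|_{L^r}\le2(m+1)^{3/2},\qquad\|B_m\|_{L^r}\le2(m+1)^2\sqrt V .$$

By Hölder's inequality and $(m+1)!\ge((m+1)/e)^{m+1}$,

$$\sqrt{\operatorname{Var}H_m}\le2e\sqrt{k+1}\,\big(e(k+1)\sqrt V\big)^m .$$

This also holds for $m=0$. All roots of $q_k$ are at least $1$, so $|q_{k,m}|\le\binom km$. The standard deviation of one group is therefore at most

$$2e\sqrt{k+1}\,\big(1+e(k+1)\sqrt V\big)^k\le2e\sqrt{k+1}\,\big(4(k+1)\sqrt V\big)^k .$$

There are at least $N/(2(k+1))$ groups and $8e^2<60$, which proves the variance bound. For $\kappa=1$, use the polynomial $1-s$, which vanishes at $\Sigma=I$. $\square$

### A.2. Proof of Theorem 3

Put $\sigma^2=1+\Lambda_k^{-2}$. By homogeneity, $\min_x\mathbb Ef(x,\sigma\eta)=\sigma J_0$. Let $x_0$ be a minimizer.

*Upper bound.* Given $z^*$, model (1) holds with $\mu=\bar z-z^*$, and $R^2:=\mu^\top\Sigma^{-1}\mu$ has law $\chi_d^2$. Averaging the variance bound of Theorem 1(ii) over $z^*$ gives $O(d^k/N)=o(1)$. Thus, uniformly over the models,

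$$\hat a-a=\theta^\top q_k(\Sigma)\mu+o_{L^2}(1).$$

The first term is a centered Gaussian of variance at most $\Lambda_k^{-2}$, independent of the noise in $y^*$. The loss is Lipschitz, convex and a function of $y-x$. By Jensen's inequality, the decision $\hat a+x_0$ costs at most $\sigma J_0+o(1)$.

*Lower bound.* Use the blocks and weights from the proof of Theorem 1(i), and let $\bar z=0$ and $\bar y=0$. Draw the $\theta_j$ independently and uniformly on the spheres $|\theta_j|^2=w_j/s_j$.

With probability tending to one, the context satisfies $\big||\mu_j|^2/(s_jd_j)-1\big|\le d^{-1/4}$ for all $j$. Condition on such a context. The estimates below are uniform over these contexts, and the cost on the others is nonnegative.

The first coordinate of a uniform unit vector in $\mathbb R^n$, multiplied by $\sqrt n$, has a density converging pointwise to the standard normal density. By Scheffé's lemma, the law of $c$ converges in TV to $\mathcal N(0,\operatorname{diag}w)$. Replace it by this limit.

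Since $\sum_j\ell_j^2/w_j=\Lambda_k^2$, Gaussian orthogonal projection gives

$$c=c^\perp-\xi\ell,\qquad\xi\sim\mathcal N(0,\Lambda_k^{-2})\text{ independent of }c^\perp .$$

As $\mathbb Ey=0$, we have $a=-\sum_jc_j=a^\perp+\xi$, where $a^\perp=-\sum_jc_j^\perp$. Both $c$ and $c^\perp$ are admissible with probability tending to one, because $|\theta_j||\mu_j|\to\infty$.

Now draw the radial sample from $P_{a^\perp,c^\perp}$ instead of $P_{a,c}$. By Lemma 3, this changes its joint law with $(c^\perp,\xi)$ by $O(\sqrt{N/d^{k+1}})+o(1)=o(1)$ in TV. After the change, $y^*-a^\perp$ has law $\mathcal N(0,\sigma^2)$ and is independent of $(\hat x,a^\perp)$. Hence, for every $M>0$, the original Bayes cost is at least

$$\inf_x\mathbb E\min\{f(x,\sigma\eta),M\}-o(1).$$

Coercivity of $f$ confines this infimum to a fixed compact interval for large $M$. By Dini's theorem, it tends to $\sigma J_0$ as $M\to\infty$. $\square$

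### A.3. Proof of Theorem 4

Fix $k\ge1$, and put $a_0=(a_++a_-)/2$ and $\delta=(a_+-a_-)/2$. Constants may depend on $k$ and $\delta$. In this proof, $D=\|z-z^*\|_1$.

With $\varphi$ the standard normal density, the function

$$\psi(u,\nu)=\int e^{iu|x|}\varphi(x-\nu)\,dx$$

is entire and satisfies $\psi(0,\nu)=1$. Thus $K=\log\psi$ is analytic for small $|u|$ and $\nu$ in a complex neighborhood of $[-1,1]$. We have $K(u,\nu)=\sum_{m\ge1}\lambda_m(\nu)(iu)^m/m!$, where, for real $\nu$, $\lambda_m(\nu)$ is the $m$-th cumulant of $|\nu+\eta|$.

*Step 1: Choice of the means.* On $[-1,1]$, the function $\nu\mapsto\nu$ is not in the span of $\lambda_1',\dots,\lambda_k'$. Otherwise, by analyticity, $\nu^2$ would be a linear combination of $1,\lambda_1,\dots,\lambda_k$ on all of $\mathbb R$. This is impossible: since $\big||\nu+\eta|-|\nu|\big|\le|\eta|$, the function $\lambda_1$ grows linearly and the others are bounded.

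Point evaluations span the dual of a finite-dimensional function space. Hence there are $\nu_1,\dots,\nu_G\in[-1,1]$ and real $c_1,\dots,c_G$ with

$$\sum_gc_g\nu_g=-\delta,\qquad\sum_gc_g\lambda_m'(\nu_g)=0\quad(1\le m\le k). \tag{5}$$

*Step 2: Choice of the slopes.* For each odd $l\in[3,k]$, the triple $(1,1,-2^{1/l})/(2-2^{1/l})$ has sum one and $l$-th power sum zero. This is the triple used by Yoshida (1990). Let $\xi_1,\dots,\xi_r$ be all products of one entry from each triple, with the empty product equal to one. Power sums multiply, so

$$\sum_h\xi_h=1,\qquad\sum_h\xi_h^l=0\quad(l\text{ odd},\ 3\le l\le k). \tag{6}$$

Let $n=\lfloor d/(2Gr)\rfloor$. For each pair $(g,h)$, give $n$ coordinates the values $\mu_j=\nu_g$ and $\theta_j=c_g\xi_h/n$. On the remaining coordinates, of which there are at least $d/2$, set $\mu_j=\theta_j=0$.

Then $|\mu|^2\le d$, $|\theta|^2=O(1/d)$ and $\theta^\top\mu=-\delta$. For large $d$, the models with $\Sigma=I$ and

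$$y=a_0\pm\theta^\top(z-z^*-\mu)+\eta$$

belong to $\mathcal G(1,\sqrt d)$. They share their feature law and have $a=a_\pm$.

*Step 3: Comparison of the radial laws.* The characteristic functions of $(D,y-a_0)$ are

$$\Phi_\pm(u,v)=e^{-v^2(1+|\theta|^2)/2}\prod_j\psi(u,\mu_j\pm iv\theta_j).$$

On the box $|u|\le d^{-1/3}$, $|v|\le d^{1/12}$, expand

$$\sum_j\big[K(u,\mu_j+iv\theta_j)-K(u,\mu_j-iv\theta_j)\big]$$

to order $k$ in $v$. Even orders cancel, and odd orders from $3$ to $k$ vanish by (6). The first-order term is $2iv\sum_gc_g\partial_\nu K(u,\nu_g)$, which is $O(|v||u|^{k+1})$ by (5). The remainder is $O(d\,(|v|/d)^{k+1})$. Both are $O(d^{-k/3})$. Since $|\Phi_-|\le1$, it follows that $|\Phi_+-\Phi_-|=O(d^{-k/3})$ on the box.

The half-normal characteristic function satisfies $|\psi(u,0)|\le(1+cu^2)^{-1/2}$ for some $c>0$. Indeed, its modulus decreases quadratically near zero, is below one elsewhere, and is $O(1/|u|)$ at infinity. The unused coordinates and the noise therefore give

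$$|\Phi_\pm(u,v)|\le e^{-v^2/2}(1+cu^2)^{-d/4}.$$

The integral of this bound outside the box is smaller than every power of $1/d$. By Fourier inversion, the two densities differ uniformly by $O(d^{-k/3})$.

Gaussian concentration shows that both laws give exponentially small mass to the complement of $[0,4d]\times[-d,d]$. Their TV distance is thus $O(d^{2-k/3})$, and that of the samples is $O(Nd^{2-k/3})$. Lemma 2(i) gives $N_{\rm rad}(d,1)\ge c_k\,d^{k/3-2}$ for some $c_k>0$ and all large $d$. Since $k$ is arbitrary, the theorem follows. $\square$

### A.4. Proof of Proposition 2

Let $A=3(3/2+\log(2/\beta))$ and $C=e^2A^2$. Since $N\ge1$, the hypothesis implies $\sqrt d\ge eA$.

The Chernoff bound with $\mathbb Ee^{-sD}\le(1+2s)^{-d/2}$ gives $\mathbb P[D\le\tau d]\le(e\tau)^{d/2}$ for $\tau\in(0,1)$. Taking $\tau=A/\sqrt d$, all $D_i$ exceed $A\sqrt d$ with probability at least $1-\beta$.

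Fix $t\ge A\sqrt d$. Let $F(s)=\mathbb Ee^{s\sqrt t\,U_1}$, where $U$ is uniform on the unit sphere. Given $D=t$, the vector $z-z^*$ has the law of $\sqrt t\,U$ tilted by $e^{\sqrt{dt}\,U_1}$. By convexity of $\log F$,

$$\mathbb E[e^{-y}\mid D=t]=e^{3/2}\,\frac{F(\sqrt d-1)}{F(\sqrt d)}\le\exp\Big(\tfrac32-(\log F)'(\sqrt d-1)\Big).$$

The modified Bessel functions satisfy $I_{d/2-1}(x)=\frac dxI_{d/2}(x)+I_{d/2+1}(x)$ and $I_{d/2+1}(x)\le I_{d/2}(x)$ for $x>0$. Hence

$$(\log F)'(s)=\sqrt t\,\frac{I_{d/2}(s\sqrt t)}{I_{d/2-1}(s\sqrt t)}\ge\frac{st}{d+s\sqrt t}.$$

The last expression increases in $s$ and $t$. At $s=\sqrt d/2\le\sqrt d-1$ and $t=A\sqrt d\le d$, it is at least $A/3$. Therefore $\mathbb E[e^{-y}\mid D=t]\le\beta/2$.

Condition on all distances, and order the responses by distance as $y_{(1)},\dots,y_{(N)}$. They remain independent, so Markov's inequality gives

$$\mathbb P\Big[\sum_{i\le K}y_{(i)}\le0\ \Big|\ D_1,\dots,D_N\Big]\le(\beta/2)^K$$

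whenever all $D_i\ge A\sqrt d$. By a union bound, all partial sums are positive with overall probability at least $1-2\beta$.

Whenever (P) is feasible, its ambiguity set contains the cheapest trimming projected onto $\{z=z^*\}$. This distribution gives weight $1/(N\alpha)$ to the $\lfloor N\alpha\rfloor$ nearest points and the remaining weight to the next one. For $N\alpha\le1$, it is concentrated on the nearest point. Its mean is a positive combination of partial sums, and is therefore positive.

Every $x>0$ thus has positive worst-case cost, while $x=0$ has cost zero. The true optimum is $x=1$, with $J^*=-1$. $\square$

## References

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Science* 66:1025–1044.

Bertsimas D, McCord C, Sturt B (2023) Dynamic optimization with side information. *European Journal of Operational Research* 304:634–651.

Cao R, Okuno A, Nakagawa K, Shimodaira H (2021) Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951.

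Cattaneo MD, Titiunik R, Yu R (2025) Estimation and inference in boundary discontinuity designs: Distance-based methods. arXiv:2510.26051.

Chen X, Liu L, Mukherjee R (2024) Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dombry C, Modeste T, Pic R (2023) Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

Esteban-Pérez A, Morales JM (2022) Distributionally robust stochastic programs with side information based on trimmings. *Mathematical Programming* 195:1069–1105. Extended version, arXiv:2009.10592.

Gao R (2023) Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research* 71:2291–2306.

Good IJ (1975) A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society* 78:333–337.

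Hastie T, Tibshirani R, Friedman J (2009) *The Elements of Statistical Learning*, 2nd ed. (Springer).

Janson S (1997) *Gaussian Hilbert Spaces* (Cambridge University Press).

Kannan R, Bayraksan G, Luedtke JR (2024) Residuals-based distributionally robust optimization with covariate information. *Mathematical Programming* 207:369–425.

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu J (2026) Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Nguyen VA, Zhang F, Wang S, Blanchet J, Delage E, Ye Y (2021) Robustifying conditional portfolio decisions via optimal transport. arXiv:2103.16451.

Okuno A, Shimodaira H (2020) Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Advances in Neural Information Processing Systems* 33.

Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8:1348–1360.

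Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Xie X, Li JYM (2025) Conditional risk minimization with side information: A tractable, universal optimal transport framework. arXiv:2509.23128.

Yoshida H (1990) Construction of higher order symplectic integrators. *Physics Letters A* 150:262–268.
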